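# The Price of Probabilistic Consistency in Classification and Its Connection to Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained separately at each prevalence can be nearly optimal at all of them and still contradict the law of total probability. We determine how much accuracy must be given up to remove this contradiction without new labels. Suppose that the classifier is within $\epsilon$ of the Bayes error at every prevalence, and that we may inspect $n$ unlabeled points, counting the one being classified. For any fixed number $K\ge3$ of classes, the smallest excess error that can be guaranteed for a self-consistent replacement is of order

$$\epsilon\log(1/\epsilon)+\sqrt{\epsilon/n}.$$

The upper and lower bounds match for every $n$. In particular, all pointwise rules for reconciling pairwise classifiers, including the standard coupling methods, lose a square root. Unlabeled data reduce this loss to a logarithm, but no further. For two classes and unlimited unlabeled data, the sharp order is instead $\epsilon\log(1/\epsilon)/\log\log(1/\epsilon)$.

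## 1. Introduction

Accuracy and probabilistic consistency are different requirements on a machine learning model. Patrone and Kearsley [1] make the second one precise by treating a classifier as a function $\hat C(r,q)$ of an input $r$ and an *affine prevalence* $q$. The prevalence at which the label switches between classes $j$ and $k$ defines an induced density ratio $\hat R_{j,k}(r)$. A probabilistic interpretation requires monotonicity, so that the switch is unique, and self-consistency, so that $\hat R_{i,j}\hat R_{j,k}=\hat R_{i,k}$. Their trained networks violate both conditions at some inputs, and they set the inconsistent inputs aside. This suggests three questions: (i) can an accurate classifier be made consistent while remaining accurate at every prevalence; (ii) can this be done one input at a time; and (iii) if not, what else must one know?

The difficulty is already visible with three classes. If $\hat R_{1,2}\hat R_{2,3}\hat R_{3,1}\neq1$, some ratio has to change, and nothing at the point $r$ says which. The choice matters. An error $\delta$ in a ratio that varies widely over the population costs about $\delta^2$, because few points lie near any one decision boundary. The same error in a nearly constant ratio costs about $\delta$ at the worst prevalence. Enforcing consistency can therefore move an error from a place where it is harmless to a place where it is not.

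Our goal is to answer all three questions by computing the minimax cost of this repair. The main idea is to look for probabilities under which the given classifier would have been accurate, and to test each candidate on a hierarchy of prevalence grids. This test needs no labels. It does need to know how many points lie near each level set, and unlabeled data supply exactly that information. Our lower bounds show that no method makes substantially better use of them.

One limitation should be stated at the outset. We assume that the given classifier is close to the Bayes error, which is stronger than being the best member of a hypothesis set. We make no smoothness or margin assumptions, and the supports of the classes are arbitrary.

Some remarks on earlier work will help to place the results. Class switching was used to estimate probabilities in Refs. [2–4]. For two classes, Langford and Zadrozny [3] bound the mean squared error of the estimate by the excess error averaged over prevalences. This yields a guarantee of order $\sqrt\epsilon$ at each individual prevalence. For more classes, pairwise estimates are usually reconciled by pointwise coupling rules [5,6]; see Ref. [7] for recent work with weighted classifiers. We know of no previous lower bound that covers all such rules. Tournaments [8] combine binary decisions with only a linear loss of accuracy, but they need not be consistent across prevalences. Square roots are also known to be unavoidable for smooth surrogate losses [9], whereas ours arises without any surrogate.

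The closest recent work concerns omniprediction. Gibbs and Tibshirani [10] merge weighted binary classifiers into one predictor, with additional error $\epsilon$, using $\tilde O(\epsilon^{-2})$ *labeled* samples. Rivkin, Okoroafor, and Kim [11] determine labeled sample complexities for multiclass problems with larger families of losses. Neither assumes near-Bayes accuracy. Under that assumption, we show that fewer than $1/\epsilon$ *unlabeled* points give error $O(\epsilon\log(1/\epsilon))$ for any fixed $K$. We borrow from Balsubramani and Freund [12] the idea of constraining the truth through error bounds and unlabeled data. Our upper bound also uses the minimum-distance principle [13] and a leave-one-out argument [14].

Section 2 defines the problem and states the main results. Section 3 gives two lemmas on pairwise classifiers. Section 4 treats the multiclass setting, and Section 5 treats two classes. Section 6 presents an example and two variants of our construction, and Section 7 discusses implications and open directions.

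### 1.1. On Notation

- The classes are $\mathbb K=\{1,\dots,K\}$. The probability simplex is $\mathrm X^K$, and its vertices are $e_1,\dots,e_K$. An *edge prevalence* has the form $te_j+(1-t)e_k$.
- The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only.
- All classifiers and procedures are assumed measurable.
- Throughout, $0<\epsilon\le2^{-12}$.

## 2. Global Perspective on Consistency and Accuracy

### 2.1. What does it mean to repair a classifier?

Let $P_1,\dots,P_K$ be the class-conditional densities on an input space $\Gamma$. Set

$$Q=\frac1K\sum_kP_k,\qquad p_k(r)=\frac{P_k(r)}{KQ(r)}.$$

Thus $Q$ is the density of a balanced unlabeled population, and $p(r)\in\mathrm X^K$ wherever $Q(r)>0$. For $x,q\in\mathrm X^K$, define the cost of label $k$ to be

$$\ell(x,q,k)=\max_j q_jx_j-q_kx_k .$$

A classifier is a map $\hat C:\Gamma\times\mathrm X^K\to\mathbb K$. We assume that it never names a class of zero prevalence, since replacing such a label cannot increase $\ell$. Its restrictions to the edges of $\mathrm X^K$ are its *pairwise classifiers*.

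**Definition 1.** The **excess error** of $\hat C$ at prevalence $q$ is

$$\mathcal E(\hat C,q)=K\int_\Gamma \ell\big(p(r),q,\hat C(r,q)\big)\,Q(r)\,dr. \tag{1}$$

We call $\hat C$ **$\epsilon$-Bayes** if $\mathcal E(\hat C,q)\le\epsilon$ for all $q$.

Equation (1) is the misclassification rate of $\hat C(\cdot,q)$ on a population with prevalence $q$, minus the Bayes error for that population.

By Lemma 2 of Ref. [1], induced density ratios are self-consistent exactly when they can be written as $s_k(r)/s_j(r)$, apart from indeterminate forms. The associated multiclass classifier maximizes $q_ks_k(r)$. We take this description as our definition.

**Definition 2.** Given $s:\Gamma\to\mathrm X^K$, let $\hat C_s(r,q)$ be the smallest index that maximizes $q_ks_k(r)$ among the classes with $q_k>0$. A classifier of this form is **consistent**.

**Remark 1.** No other way of breaking ties, or of treating the boundary of $\mathrm X^K$, lowers the worst-case excess error. To see this, approach $q$ through interior prevalences proportional to $q_k(1-k\kappa)+\kappa^2$, with $\kappa\downarrow0$. For fixed $r$, every maximizer is eventually either $\hat C_s(r,q)$ or a class with $q_k=0$. The latter has the largest possible cost at $q$. Fatou's lemma gives the claim.

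**Definition 3.** An **$n$-point repair** is a possibly randomized procedure that receives $\hat C$, $\epsilon$, and $n-1$ independent samples from $Q$, and returns a function $s:\Gamma\to\mathrm X^K$. When $n=\infty$, it receives $Q$ itself. The **price of consistency** is

$$\Pi_K(\epsilon,n)=\inf_{\text{repairs}}\ \sup_{P,\hat C}\ \sup_{q\in\mathrm X^K}\ \mathbb E\,\mathcal E(\hat C_s,q).$$

Here $P$ ranges over $K$-tuples of bounded densities on $\mathbb R$, and $\hat C$ ranges over the classifiers that are $\epsilon$-Bayes for $P$. The expectation is over the samples and the randomization.

The value $s(r)$ depends on $n$ points, counting $r$. Any rule that converts the pairwise estimates at $r$ into class probabilities at $r$ is a one-point repair. A repair that knows $Q$ can draw its own samples, so $\Pi_K(\epsilon,n)\ge\Pi_K(\epsilon,\infty)$.

### 2.2. Main Results

**Proposition 1 (Price of Consistency in the Multiclass Setting).** *For $K\ge3$ and $1\le n\le\infty$,*

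$$\frac1K\left(\epsilon\log\frac1\epsilon+\sqrt{\frac\epsilon n}\right)\ \lesssim\ \Pi_K(\epsilon,n)\ \lesssim\ K^5\left(\epsilon\log\frac1\epsilon+\sqrt{\frac\epsilon n}\right).$$

*The upper bound holds on any input space and uses only the pairwise classifiers on a finite grid. The lower bound holds even if all pairwise classifiers are monotone.*

**Proposition 2 (Two Classes and a Known Population).**

$$\Pi_2(\epsilon,\infty)\asymp\epsilon\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

For fixed $K\ge3$, pointwise repair therefore has price of order $\sqrt\epsilon$. To bring this down to order $\epsilon\log(1/\epsilon)$, it is necessary and sufficient to have on the order of $1/(\epsilon\log^2(1/\epsilon))$ unlabeled points.

## 3. Basic Properties of Pairwise Classifiers

### 3.1. From Edges to the Full Simplex

Any collection of pairwise classifiers extends to $\mathrm X^K$ by a *knockout*. List the classes with $q_k>0$ in increasing order. The current winner $j$ meets the next class $k$, and their pairwise classifier decides the match at the prevalence

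$$q^{jk}=\frac{q_je_j+q_ke_k}{q_j+q_k}.$$

Note that $\hat C_s$ is the knockout of its own pairwise classifiers. The following is the usual argument for tournaments [8].

**Lemma 1.** *If $\hat C$ is a knockout, then*

$$\ell\big(p,q,\hat C(r,q)\big)\le\sum_{j<k:\ q_jq_k>0}(q_j+q_k)\,\ell\big(p,q^{jk},\hat C(r,q^{jk})\big).$$

*The coefficients on the right sum to at most $K-1$.*

**Proof.** Start from a participating class that maximizes $q_jp_j$. Pass to the class that eliminated it, and repeat until the overall winner is reached. A step from $j$ to $k$ lowers the score by $q_jp_j-q_kp_k\le(q_j+q_k)\ell(p,q^{jk},k)$, and no pair occurs twice. Summing the steps gives the inequality. Each $q_j$ appears in at most $K-1$ coefficients. ∎

Thus accuracy alone passes from pairs to all classes with no loss in the order of $\epsilon$.

### 3.2. Detecting Disagreement Without Labels

Let $m=\lceil\log_2(1/\epsilon)\rceil$, and call $h\in\{2^{-1},\dots,2^{-m}\}$ a *scale*.

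**Definition 4.** A **probe** is a pair $a=(h,q^a)$, where $h$ is a scale and the prevalence $q^a$ has exactly two nonzero coordinates, both multiples of $h$. The set of probes of scale $h$ is $\mathcal A_h$. The **load** of $x\in\mathrm X^K$ on the probe $a$ at the point $r$ is

$$\lambda_a(x,r)=\min\big\{h,\ \ell\big(x,q^a,\hat C(r,q^a)\big)\big\}.$$

The load is the cost that $\hat C$ would incur if $x$ were the true value of $p(r)$, truncated at the grid spacing. It can be computed without labels. If $\hat C$ is $\epsilon$-Bayes and $r$ is drawn from $Q$, then

$$|\mathcal A_h|\le\frac{K^2}{2h},\qquad \mathbb E\,\lambda_a(p(r),r)\le\frac\epsilon K. \tag{2}$$

The next lemma says that a costly disagreement between two probability vectors forces one of them to carry a load. It is essential that the relevant probes depend only on $q$.

**Lemma 2 (Comparison Across Scales).** *For each edge prevalence $q=te_j+(1-t)e_k$, there is a set $\mathcal N(q)$, containing at most $2K$ probes of each scale, with the following property. For all $p,s\in\mathrm X^K$, all $r$, and any $c$ that maximizes $q_cs_c$ over $\{j,k\}$,*

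$$\ell(p,q,c)\le16\epsilon+192K\sum_{a\in\mathcal N(q)}\big[\lambda_a(p,r)+\lambda_a(s,r)\big]. \tag{3}$$

**Proof.** At each scale $h$, include whichever of the following prevalences are probes:

- $t'e_j+(1-t')e_k$, where $t'$ is the multiple of $h$ in $[t+h,t+2h)$ or the one in $(t-2h,t-h]$;
- $(1-h)e_i+he_l$, where $i\in\{j,k\}$ and $l\notin\{j,k\}$.

This gives at most $2+2(K-2)$ probes per scale.

Suppose that at a probe $a$ of scale $h$, the weighted scores of $p$ favor one class by at least $g$, and those of $s$ favor the other by at least $g$, where $g\le h$. Whichever label $\hat C$ gives,

$$\lambda_a(p,r)+\lambda_a(s,r)\ge g. \tag{4}$$

By symmetry, take $c=j$. We may assume that $D=\ell(p,q,j)>16\epsilon$. Put $w=p_j+p_k$ and $\theta=p_k/w$, so that $D=w(\theta-t)$. Both $w$ and $\theta-t$ are at least $D$. It suffices to find a probe in $\mathcal N(q)$ at which Eq. (4) holds with $g\ge D/(192K)$.

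Suppose first that $s_j+s_k\ge w/(32K)$. There is a scale $h$ with $(\theta-t)/6<h\le(\theta-t)/3$. Let $t'$ be the multiple of $h$ in $[t+h,t+2h)$. Then $0<t'<\theta-h$, so $t'$ defines a probe at which $p$ favors $k$ by at least $wh$. At this probe, $s$ favors $j$ by

$$t's_j-(1-t')s_k=\big[ts_j-(1-t)s_k\big]+(s_j+s_k)(t'-t)\ge\frac{wh}{32K}.$$

Hence Eq. (4) holds with $g=wh/(32K)\ge D/(192K)$.

Suppose instead that $s_j+s_k<w/(32K)$. Choose $i\in\{j,k\}$ with $p_i\ge w/2$, so that $s_i<p_i/(16K)$. Choose $l$ with $s_l\ge1/K$; necessarily $l\notin\{j,k\}$. Since $p_i/8\ge D/16>\epsilon$, there is a scale $h$ with $p_i/8<h\le p_i/4$. At the probe $(1-h)e_i+he_l$, we have

$$(1-h)p_i-hp_l\ge\frac{p_i}2,\qquad hs_l-(1-h)s_i\ge\frac{p_i}{16K}.$$

Hence Eq. (4) holds with $g=p_i/(16K)\ge D/(32K)$. ∎

## 4. Repair in the Multiclass Setting

### 4.1. Constructing an Optimal Repair

Lemma 2 suggests choosing probabilities so that no probe is heavily loaded on average.

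**Construction 1 (Joint Repair).** Given points $r_1,\dots,r_n$, define

$$\Phi(x^1,\dots,x^n)=\sum_h\ \max_{a\in\mathcal A_h}\ \frac1n\sum_{i=1}^n\lambda_a(x^i,r_i),\qquad x^i\in\mathrm X^K.$$

This is a continuous function on a compact set. It depends on the points only through finitely many labels, so we can fix a minimizer $(s^1,\dots,s^n)$ for each possible array of labels.

Now draw $I$ uniformly from $\{1,\dots,n\}$. To evaluate the repair at $r$, insert $r$ in position $I$ among the $n-1$ unlabeled samples, and return $s(r)=s^I$. Q.E.F.

**Lemma 3.** *Let $\hat C$ be $\epsilon$-Bayes, let $r_1,\dots,r_n$ be independent samples from $Q$, and let $\Phi^\star=\Phi(p(r_1),\dots,p(r_n))$. Then*

$$\mathbb E\,\Phi^\star\le\frac{m\epsilon}K+10K\sqrt{\frac\epsilon n}.$$

**Proof.** Write $L_a=n^{-1}\sum_i\lambda_a(p(r_i),r_i)$, $M_h=\max_{a\in\mathcal A_h}L_a$, and $\tau=\sqrt{n\epsilon}$.

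For $h>\tau$, bound the maximum by a sum. Equation (2) gives $\mathbb EM_h\le K\epsilon/(2h)$. These scales contribute at most $K\epsilon/\tau=K\sqrt{\epsilon/n}$ in total.

For $h\le\tau$, we use fourth moments. Each summand of $L_a$ lies in $[0,h]$ and has mean at most $\epsilon/K$. Its variance is therefore at most $h\epsilon/K$, and its fourth central moment is at most $h^3\epsilon/K$. By independence,

$$\sum_{a\in\mathcal A_h}\mathbb E(L_a-\mathbb EL_a)^4\le\frac{K^2}{2h}\left(\frac{3h^2\epsilon^2}{K^2n^2}+\frac{h^3\epsilon}{Kn^3}\right)\le K\,\frac{\epsilon^2}{n^2}\left(h+\frac{h^2}{\tau^2}\right).$$

Jensen's inequality now gives

$$\mathbb EM_h\le\frac\epsilon K+K^{1/4}\sqrt{\frac\epsilon n}\,\Big[h^{1/4}+(h/\tau)^{1/2}\Big].$$

Summed over the scales $h\le\tau$, the bracket is at most $\sum_{i\ge1}2^{-i/4}+\sum_{i\ge0}2^{-i/2}<9$. Adding the two ranges of scales proves the lemma. ∎

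**Proof of the upper bound in Proposition 1.** Draw the test point $r$ from $Q$, independently of everything else. The points in Construction 1 are then independent samples from $Q$, and they are independent of $I$. Fix an edge prevalence $q$, and let $c_i$ be the label that $s^i$ assigns at $q$. Averaging over $I$ gives

$$\mathbb E\,\mathcal E(\hat C_s,q)=K\,\mathbb E\left[\frac1n\sum_{i=1}^n\ell(p(r_i),q,c_i)\right].$$

Apply Lemma 2 to every term. The set $\mathcal N(q)$ has at most $2K$ probes per scale, and $\Phi(s^1,\dots,s^n)\le\Phi^\star$. Therefore

$$\mathbb E\,\mathcal E(\hat C_s,q)\le16K\epsilon+768K^3\,\mathbb E\,\Phi^\star. \tag{5}$$

Lemma 1 extends this bound to every $q$ at the cost of a factor $K-1$. By Lemma 3,

$$\Pi_K(\epsilon,n)\lesssim K^3\epsilon\log(1/\epsilon)+K^5\sqrt{\epsilon/n}.$$

Letting $n\to\infty$ covers the case in which $Q$ is known. ∎

### 4.2. Determining Why No Repair Does Better

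Our hard instances consist of finitely many cells. We first show how to turn such a description into normalized densities.

**Construction 2 (Densities from Cells).** Let $J\in\{2,3\}$ with $J\le K$. Suppose that each cell $z$ has a mass $\mu_z\ge0$, a true vector $p^z\in\mathrm X^J$, and pairwise labels $c_z(q)$ on the edges of $\mathrm X^J$. Assume that $\mu=\sum_z\mu_z\le1$, and put

$$G=\sup_{q\text{ on an edge}}\ \sum_z\mu_z\,\ell\big(p^z,q,c_z(q)\big).$$

Pad each $p^z$ with zeros to length $K$. Extend $c_z$ to $\mathrm X^K$ by a knockout among the classes $1,\dots,J$. If these all have zero prevalence, name the smallest class of positive prevalence, which costs nothing.

For each cell and each of the $K$ cyclic shifts of the class names, take a separate unit interval. Give it $Q$-mass $\mu_z/K$, the shifted true vector, and the shifted labels. Take one further unit interval $\Gamma_0$, with mass $1-\mu$, the uniform true vector, and Bayes labels. Let $Q$ be constant on each interval and zero elsewhere, and use the labels of $\Gamma_0$ off these intervals.

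By cyclic symmetry, $P_k=KQp_k$ is a bounded probability density for each $k$. The resulting problem has three properties.

1. The classifier $\hat C$ depends only on the labels $c_z$, and $Q$ depends only on the masses.
2. The classifier $\hat C$ is $2KG$-Bayes. This follows by applying Lemma 1 to each shift.
3. For any $s$, the excess error $\mathcal E(\hat C_s,q)$ is at least the sum over $z$ of $\mu_z$ times the mean cost of $\hat C_s(\cdot,q)$ on the unshifted interval of $z$. Q.E.F.

Below, the *repaired label of a cell* means the label given by $\hat C_s$ to a uniform random point of its unshifted interval.

#### 4.2.1. The Obstruction on a Triangle

Take $J=3$ and read indices modulo $3$. Edge $i$ joins classes $i$ and $i+1$. Let $q^i(y)$ be the prevalence on this edge with $\ln(q_i/q_{i+1})=y$.

We describe a positive true vector by its log-ratios $x_i=\ln(p_{i+1}/p_i)$. These can be any three numbers with sum zero. At $q^i(y)$, label $i$ is correct if $y>x_i$ and wrong if $y<x_i$. A wrong label costs $|q_ip_i-q_{i+1}p_{i+1}|$, and

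$$\frac{|y-x_i|}{70}\le|q_ip_i-q_{i+1}p_{i+1}|\le|y-x_i|. \tag{6}$$

The upper bound always holds, because the two scores are at most $1$ and their ratio is $e^{y-x_i}$. The lower bound holds when $y,x_1,x_2,x_3\in[-1,1]$, which is the case wherever we use it. Indeed, the middle expression equals $q_{i+1}p_i|e^y-e^{x_i}|$, with $q_{i+1}\ge1/(1+e)$ and $p_i\ge1/(1+2e)$.

We describe the labels of a cell by three *readings* $\rho=(\rho_1,\rho_2,\rho_3)$. On edge $i$, the cell receives label $i$ exactly when $y\ge\rho_i$. These pairwise classifiers are monotone, and their induced density ratios are $e^{\rho_i}$.

**Lemma 4.** *If $y_1+y_2+y_3>0$, then for all $s$ and $r$ there is an $i\in\{1,2,3\}$ such that $\hat C_s(r,q^i(y_i))=i$.*

**Proof.** Otherwise $s_{i+1}\ge e^{y_i}s_i$ for all three values of $i$. Going around the triangle forces $s_1=s_2=s_3=0$. The tie on edge $1$ then goes to class $1$, a contradiction. ∎

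#### 4.2.2. The Cost of a Small Sample

**Lemma 5.** *If $K\ge3$ and $1\le n\le1/\epsilon$, then $\Pi_K(\epsilon,n)\gtrsim\sqrt{\epsilon/(Kn)}$.*

**Proof.** Set

$$N=\left\lceil\frac32\sqrt{\frac K{n\epsilon}}\right\rceil,\qquad\delta=\frac1{4N}\ge\frac1{10}\sqrt{\frac{n\epsilon}K},\qquad\mu=\frac1{2n}.$$

The cells are the points $u\in\mathbb Z^3$ with $u_1+u_2+u_3=0$ and $|u_i|\le N$. Give cell $u$ the readings and test values

$$\rho_i=(u_i+1)\delta,\qquad y_i=(u_i+\tfrac12)\delta .$$

This fixes $\hat C$.

Consider any $n$-point repair, and run it on $n-1$ independent uniform points of $\Gamma_0$. Let $\pi_i(u)$ be the probability that the repaired label of $u$ at $q^i(y_i)$ is $i$. Since $\sum_iy_i=3\delta/2$, Lemma 4 gives $\sum_i\pi_i(u)\ge1$. Some $\pi_i$ therefore has average at least $1/3$ over all cells. It follows that $\pi_i$ has average at least $1/3$ over some line $\Lambda=\{u:u_i=u^\star\}$. This line contains at least $N+1$ cells, and they have distinct values of $u_{i+1}$.

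We now choose the population. Spread the mass $\mu$ equally over $\Lambda$, and give the other cells mass zero. In every cell, set

$$x_i=\rho_i,\qquad x_{i+1}=\rho_{i+1}-3\delta,\qquad x_{i+2}=\rho_{i+2}.$$

These numbers sum to zero. The original labels are wrong only on edge $i+1$. At any prevalence on that edge, at most three cells of $\Lambda$ are wrong, and each has cost at most $3\delta$. Hence $G\le9\delta\mu/N$, and

$$2KG\le\frac{9K}{4nN^2}\le\epsilon .$$

Thus $\hat C$ is $\epsilon$-Bayes.

With probability $(1-\mu)^{n-1}\ge1/2$, all the unlabeled samples fall in $\Gamma_0$. Conditionally on this event, they have the distribution used to define $\pi_i$. The cells of $\Lambda$ share the same test value $y_i$, and label $i$ is wrong there because $x_i-y_i=\delta/2$. By Eq. (6),

$$\mathbb E\,\mathcal E\big(\hat C_s,q^i(y_i)\big)\ge\frac12\cdot\frac\mu3\cdot\frac\delta{140}\gtrsim\sqrt{\frac\epsilon{Kn}}.\qquad\blacksquare$$

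#### 4.2.3. The Cost That Unlabeled Data Cannot Remove

The previous instance hides the population from the repair. We next allow the repair to know the population exactly. In the new instance, two of the three readings are shared by so many points that they can hardly be moved. Moving the third reading accumulates errors from many scales at a single prevalence.

**Lemma 6.** *If $K\ge3$, then $\Pi_K(\epsilon,\infty)\gtrsim K^{-1}\epsilon\log(1/\epsilon)$.*

**Proof.** Set

$$d=\left\lfloor\tfrac19\log_2(1/\epsilon)\right\rfloor,\quad N=d\,2^d,\quad\gamma=\frac1{2N^2},\quad\delta_l=2^{-l}\gamma,\quad\eta=\frac\epsilon{4K}.$$

The cells are the integer triples $(u,v,l)$ with $0\le u,v<N$ and $1\le l\le d$. Write $\alpha=u\gamma$ and $\beta=Nv\gamma$. Give the cell $(u,v,l)$ mass $\eta/\delta_l$ and readings

$$\rho=(\alpha+\delta_l,\ \ \beta-\delta_l,\ \ -\alpha-\beta+\delta_l).$$

The total mass is at most $4N^42^d\eta\le2^{9d}\epsilon\le1$. Both $\hat C$ and $Q$ are now fixed, and hence so is the distribution of the output of the repair.

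The readings sum to $\delta_l$. We consider the following choices of true log-ratios.

- The *baseline* has $x=\rho-(0,0,\delta_l)$ in every cell.
- The *variant* $(u,v)$ has $x=\rho-(\delta_l,0,0)$ in the $d$ cells with that value of $(u,v)$, and agrees with the baseline elsewhere.

The classifier $\hat C$ is $\epsilon$-Bayes under each choice. On edge $3$, a cell can have positive cost only at $y=-\alpha-\beta+y'$ with $0<y'<\delta_l$. The numbers $\alpha+\beta$ are distinct multiples of $\gamma$, so only one pair $(u,v)$ contributes at a given $y$. Its contribution is at most

$$\sum_{l:\ \delta_l>y'}\frac{\eta\,y'}{\delta_l}\le2\eta .$$

On edge $1$, only the pair singled out by a variant contributes, and the same estimate applies with $y=\alpha+y'$. There are no errors on edge $2$. Hence $2KG\le4K\eta=\epsilon$.

Now put $\kappa=\delta_d/8$, and use the test values

$$y_1=\rho_1-\kappa,\qquad y_2=\rho_2-\kappa,\qquad y_3=-\alpha-\beta+4\kappa .$$

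Their sum is $2\kappa>0$. Let $\pi_i(u,v,l)$ be the probability that the repaired label of the cell at $q^i(y_i)$ is $i$. By Lemma 4, some $\pi_i$ has unweighted average at least $1/3$ over the cells.

Suppose that $i=1$. Then for some $(u,l)$, the average of $\pi_1$ over $v$ is at least $1/3$. These $N$ cells share the value $y_1$, and $x_1-y_1=\kappa$ under the baseline. The expected excess error at $q^1(y_1)$ is therefore at least

$$\frac N3\cdot\frac\eta{\delta_l}\cdot\frac\kappa{70}\ge\frac{d\eta}{840}.$$

The case $i=2$ is the same, with the roles of $u$ and $v$ exchanged.

Suppose that $i=3$. Then for some $(u,v)$, the average of $\pi_3$ over $l$ is at least $1/3$. These $d$ cells share the value $y_3$. Under the variant $(u,v)$, we have $x_3-y_3=\delta_l-\delta_d/2\ge\delta_l/2$. The expected excess error at $q^3(y_3)$ is therefore at least

$$\sum_{l=1}^d\pi_3(u,v,l)\,\frac\eta{\delta_l}\cdot\frac{\delta_l}{140}\ge\frac{d\eta}{420}.$$

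Since $d\eta\gtrsim K^{-1}\epsilon\log(1/\epsilon)$, the lemma follows. ∎

**Proof of the lower bound in Proposition 1.** Lemma 6 applies for every $n$. If $n\le1/\epsilon$, combine it with Lemma 5. If $n>1/\epsilon$, then $\sqrt{\epsilon/n}<\epsilon$, and Lemma 6 suffices. ∎

## 5. Repair in the Binary Setting

With two classes there is no triangle, and only monotonicity can fail. Write $q=(t,1-t)$ and $\theta(r)=p_2(r)$. Label $1$ is correct for $t>\theta$, label $2$ is correct for $t<\theta$, and a wrong label costs $|t-\theta|$. The consistent classifier with $s=(1-\sigma,\sigma)$ gives label $1$ exactly when $t\ge\sigma$.

For fixed $r$, let $c(t)$ be the label given by $\hat C$, and let $f(t)$ be its cost. Then $c(0)=2$, $c(1)=1$, and $\mathbb Ef(t)\le\epsilon/2$ for every $t$.

### 5.1. Choosing Among Class Switches

Fix an integer $L\ge2$, and let $d=\lceil\log_L(1/\epsilon)\rceil$. Let $\lfloor t\rfloor_i$ and $\lceil t\rceil_i$ denote $t$ rounded down and up to a multiple of $L^{-i}$. Put $T=L^{-d}\mathbb Z\cap[0,1]$.

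**Definition 5.** A **search** is a sequence of closed intervals $[0,1]=I_0\supset I_1\supset\dots\supset I_d$. Each is one of the $L$ equal parts of its predecessor, and each has label $2$ at its left endpoint and label $1$ at its right endpoint. The output $\sigma$ of the search is the midpoint of $I_d$.

The **charge** $g(t)$ at $t\in T$ is zero if $t\in I_d$. Otherwise, let $i$ be the last index with $t\in I_i$. Set $g(t)=L^{-i}$ if either

- $t>\sigma$ and $c(t)=c(\lfloor t\rfloor_{i+1})=2$, or
- $t<\sigma$ and $c(t)=c(\lceil t\rceil_{i+1})=1$.

In all other cases, set $g(t)=0$.

Like the loads of Section 3, the charge can be computed without knowing $\theta$.

**Lemma 7.** *(a) For every search, the cost of the threshold $\sigma$ at $t\in T$ is at most*

$$2g(t)+2\sum_{i=0}^d\big[f(\lfloor t\rfloor_i)+f(\lceil t\rceil_i)\big].$$

*(b) There is a search for which $g(t)\le2Lf(t)$ at every $t\in T$.*

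**Proof.** For (a), assume by symmetry that $\sigma<t<\theta$, so that the cost is $D=\theta-t$. If $c(t)=1$, then $f(t)=D$, and $f(t)$ occurs in the sum.

If $c(t)=2$, then $t\notin I_d$. Let $i$ be as in Definition 5. If $c(\lfloor t\rfloor_{i+1})=1$, then $f(\lfloor t\rfloor_{i+1})\ge D$. Otherwise $g(t)=L^{-i}$, and we are done unless $D>2L^{-i}$. In that case, the right endpoint $\lceil t\rceil_i$ of $I_i$ has label $1$ and lies at least $D/2$ below $\theta$. Hence $f(\lceil t\rceil_i)\ge D/2$.

For (b), construct $I_{i+1}$ from $I_i$ as follows. Among the $L+1$ subdivision points of $I_i$, start at a point $z$ nearest to $\theta$. If $c(z)=2$, step right until the label is $1$. If $c(z)=1$, step left until the label is $2$. The last step is $I_{i+1}$.

Suppose that $g(t)=L^{-i}$ and, by symmetry, that $t>\sigma$. Then $\lfloor t\rfloor_{i+1}$ is a subdivision point of $I_i$ with label $2$, lying at or beyond the right endpoint of $I_{i+1}$. It must exceed $z$. This is immediate after a rightward walk. After a leftward walk, it holds because every subdivision point from that endpoint through $z$ has label $1$.

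Since $z$ is nearest to $\theta$, we conclude that $t-\theta\ge L^{-i-1}/2$. The label $c(t)=2$ is therefore wrong, and $f(t)\ge g(t)/(2L)$. ∎

**Proof of the upper bound in Proposition 2.** From $Q$ and $\hat C$, the repair knows the distribution of the finite label pattern $c|_T$. For each pattern, it chooses a distribution over searches so as to minimize $\max_{t\in T}\mathbb Eg(t)$. This is a linear program.

The conditional distribution of the search in Lemma 7(b), given the pattern, is a feasible choice. Hence the minimum is at most $L\epsilon$. By Lemma 7(a), the expected cost at each $t\in T$ is at most $2(L+d+1)\epsilon$.

Now let $t$ be arbitrary. If $\sigma\le t<\theta$, the repaired label at $\lceil t\rceil_d$ is also $1$, and its cost is at least $\theta-t-\epsilon$. The other kind of error is compared with $\lfloor t\rfloor_d$ in the same way. Therefore

$$\Pi_2(\epsilon,\infty)\lesssim(L+d)\epsilon .$$

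Take $L=\lceil\sqrt{\log_2(1/\epsilon)}\rceil$. ∎

**Remark 2.** When $L=2$, the search is ordinary bisection. It uses no data, its charge vanishes, and the argument gives $O(\epsilon\log(1/\epsilon))$. We note this only to confirm that the square root in Proposition 1 is a multiclass effect.

### 5.2. A Tree of Ambiguous Switches

**Proof of the lower bound in Proposition 2.** Let $d$ now be the largest integer with $(2d)^d\le1/\epsilon$. Then $d\ge4$ and $d\asymp\log(1/\epsilon)/\log\log(1/\epsilon)$. Put $\Delta_i=d^{-i-2}$ and $\eta=\epsilon/20$.

For words $v\in\{+,-\}^i$, define centers by $t_\emptyset=1/2$ and $t_{v\pm}=t_v\pm\Delta_i$. Each word of length $i<d$ is a cell of mass $\eta/(d\Delta_i)$. As $t$ increases, its labels are $2,1,2,1$, with switches at

$$t_v-2\Delta_i,\qquad t_v,\qquad t_v+2\Delta_i .$$

The total mass is at most $\eta(2d)^d\le1$. Construction 2 now fixes $\hat C$ and $Q$.

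Given a repair, follow a path from the root. At a word $v$ of length $i$, suppose that the repaired label at $t_v$ is $1$ with probability at least $1/2$. Then set $\theta_v=t_v+d\Delta_i$ and move to $v+$. Otherwise, set $\theta_v=t_v-d\Delta_i$ and move to $v-$. Let $t^\star$ be the center reached after $d$ steps. For cells off the path, set $\theta_v=t_v$. All these values lie in $(0,1)$.

Because $\sum_{j>i}\Delta_j\le\Delta_i/3$, each cell on the path satisfies

$$\tfrac23\Delta_i\le|t^\star-t_v|\le\tfrac43\Delta_i,$$

and $t^\star$ lies between $t_v$ and $\theta_v$. The repaired classifier is monotone. Its label for this cell at $t^\star$ is therefore wrong with probability at least $1/2$, at a cost of at least $d\Delta_i/2$. Summing along the path, the expected excess error at $t^\star$ is at least $d\eta/4$.

It remains to check that $\hat C$ is $\epsilon$-Bayes. For a cell on the path, the original labels are wrong only at distances between $\frac23\Delta_i$ and $d\Delta_i$ from $t^\star$. A given distance lies in at most two of these ranges. Each such cell contributes at most $\eta(d+2)/d\le3\eta/2$.

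A cell off the path is wrong only within $2\Delta_i$ of its center, and it contributes at most $2\eta/d$. Distinct centers of level $i$ are at least $\frac43\Delta_{i-1}>4\Delta_i$ apart, so at most one such cell per level contributes at a given $t$. Hence $G\le3\eta+2\eta$, and $2KG\le20\eta=\epsilon$. ∎

## 6. Practical Issues

### 6.1. Illustration: Gaussian Distributions

Lemma 5 has to defeat every repair, so its instance is artificial. A particular coupling rule can lose a square root on a much simpler problem.

Let $P_1=P_2$ be the standard normal density, and let $P_3$ be its translate with mean $1$. The true log-ratios are $x=(0,\ r-\frac12,\ \frac12-r)$. Suppose that the readings are $\rho=x+(0,3\delta,0)$, with $\delta>0$ small. Only edge $2$ has errors, and its excess error is at most

$$\frac1{\sqrt{2\pi}}\int_0^{3\delta}y\,dy<2\delta^2 .$$

By Lemma 1, the knockout is $2\delta^2$-Bayes.

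Least-squares projection of the readings onto the consistent triples subtracts $\delta$ from each. The repaired classifier then assigns every point to class $1$ at the prevalence $q^1(-\delta/2)$. Its excess error there is $\tanh(\delta/4)\approx\delta/4$. The projection has moved part of a harmless error onto the edge where the whole population occupies one level set.

### 6.2. Normalization

Reference [1] also requires the induced densities to integrate to one. When $Q$ is known and $K\ge3$, this requirement does not change the order of the price.

**Corollary 1.** *Let $\hat C$ be $\epsilon$-Bayes for $P$. Let $\hat P_1,\dots,\hat P_K$ be any probability densities with average $Q$ for which $\hat C$ is also $\epsilon$-Bayes. Put $s_k=\hat P_k/(KQ)$. Then, under the true densities,*

$$\sup_q\mathcal E(\hat C_s,q)\lesssim K^3\epsilon\log(1/\epsilon).$$

**Proof.** Equation (2) holds for both $p$ and $s$. Integrating Eq. (3) bounds the excess error on each edge by $16K\epsilon+768K^2m\epsilon$. Apply Lemma 1. ∎

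The admissible set of densities is determined by $\hat C$, $Q$, and $\epsilon$. It is nonempty because it contains the truth, and it is convex because $\ell$ is convex in its first argument. Any member gives a monotone, self-consistent, normalizable classifier.

### 6.3. Considerations for Optimization

The truncation in Definition 4 makes $\Phi$ nonconvex. For larger samples, it can be dropped. Replace $\Phi$ in Construction 1 by

$$\Psi(x^1,\dots,x^n)=\max_a\frac1n\sum_{i=1}^n\ell\big(x^i,q^a,\hat C(r_i,q^a)\big).$$

Minimizing $\Psi$ is a linear program of size polynomial in $n$, $K$, and $1/\epsilon$.

Let $\Psi^\star$ be its value at the true vectors. Since $\Phi\le m\Psi$, the proof of Eq. (5) applies with $m\Psi^\star$ in place of $\Phi^\star$. There are at most $K^22^m$ probes, and $e^y\le1+(e-1)y$ on $[0,1]$. Bounding $e^{n\Psi^\star}$ by a sum over probes and using Jensen's inequality gives

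$$\mathbb E\,\Psi^\star\le\frac{(e-1)\epsilon}K+\frac{\ln(K^22^m)}n .$$

For fixed $K\ge3$, the linear program therefore attains the optimal order $\epsilon\log(1/\epsilon)$ once $n\ge\epsilon^{-1}\log(1/\epsilon)$.

## 7. Discussion

### 7.1. On the Local and Global Nature of Consistency

Self-consistency can be checked at a single input. Proposition 1 shows that it cannot be restored there without a large worst-case loss of accuracy. The right correction at $r$ depends on how many other points share each level set through $r$. This bears on the inputs with empty feasible sets in Ref. [1]. Any fixed rule for projecting their ratios onto consistent ones is a one-point repair, and so it is subject to Lemma 5.

### 7.2. Limitations and Open Directions

Our bounds are sharp in $\epsilon$ and $n$, but we have not determined the dependence on $K$. For finite $n$, the price controls the expected excess error at each prevalence chosen independently of the sample. We have not determined the rate when the prevalence may depend on the sample. We also do not know whether the optimal rate for small $n$ can be attained in time polynomial in $K$.

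Finally, the repair is judged by its decisions, and we make no separate claim about its calibration. It would be useful to know what unlabeled data can achieve when the original classifier is far from Bayes optimal but is the best available in its hypothesis set.
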